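# Identifying Multi-Head Attention from Binary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which multi-head softmax attention models can be identified when an oracle reports only whether the scalar output at the final token is positive. Recent work gives a conditional recovery algorithm when the value vectors have a nonzero sum, and a one-dimensional counterexample when the sum vanishes. We settle the question for every model, in every dimension and with any number of heads. The labels determine all canonical heads, up to one positive scale on the values, unless the model is a *circulation model*. The exceptional models are built from a nonnegative flow between heads whose score matrices differ by rank one. Their labels reveal exactly one ray and the span of the value vectors. We also prove a local statement: on sequences of at least five tokens, the model is determined by its labels on any ball in which the earlier tokens can reverse the sign. Five is sharp, although three tokens suffice for real-valued outputs. Finally, given norm and separation bounds, every identifiable model with $H\ge2$ heads in dimension $d$ can be recovered to error $\epsilon$ from $(H(d^2+d)-1)\log_2(1/\epsilon)+O(1)$ labels. The leading coefficient is optimal, and the additive term depends on the target.

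## 1 Introduction

A multi-head attention layer (Vaswani et al. 2017) with a scalar read-out is described by pairs $(W_h,v_h)$ of score matrices and value vectors. Kim and Kim (2026) show that its outputs on three-token sequences determine these pairs, once heads with equal $W_h$ are merged. They also consider an oracle that returns only a binary label. For this oracle they give a conditional algorithm when $S=\sum_hv_h\ne0$, and they show that all one-dimensional models $\{(a,1),(b,-1)\}$ with $a<b$ have the same labels. We ask what this example is an instance of: **exactly which attention models are determined by their labels?**

The condition $S=0$ turns out not to be the obstruction. What matters is whether the earlier tokens can ever reverse the sign of the output. If they can, the decision boundary contains a hypersurface on which the output behaves like an irreducible polynomial, and only proportional models can share that hypersurface. If they cannot, the model expresses an inequality that holds for the gradient of every convex function. Repeated tokens let us test all such functions, and linear programming duality then describes the heads by a flow on a directed graph.

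**Contributions.** None of the following results assumes generic parameters.

1. **Classification of label-equivalent models.** Two models have the same labels if and only if they agree up to a positive scale on the values, or both are circulation models with the same direction and the same value span (Theorem 6.1). One linear program decides which case applies to a given model.

2. **Local rigidity at five tokens.** Suppose that the earlier tokens can reverse the sign inside a ball of sequences of length at least five. Then the labels in that ball determine the model among models with any number of heads (Theorem 5.5). This fails at length four. Such a ball exists at length five unless $S=0$ and every score matrix differs from another by rank one. In the remaining case the required length is unbounded, even for three heads.

3. **Optimal number of labels.** Given norm and separation bounds, each additional bit of accuracy costs one label per free parameter, for every identifiable target (Theorem 6.5). This bounds queries only; we do not claim a polynomial running time.

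Two technical lemmas, the short-sequence examples, and the query bound are proved in Appendices S1–S3.

## 2 Related Work

**Attention from Real-Valued Outputs.** Bhattamishra et al. (2026) recover one head from value queries. Kim and Kim (2026) recover arbitrary canonical heads by rational interpolation, and we use their model and canonical representation. Further recovery and identifiability results appear in Tran et al. (2025), Wang et al. (2026), Sarangi et al. (2026), Zhang et al. (2026), and Konda (2026). Equality of signs is much weaker than equality of outputs, so identifiability from values does not settle our question.

**Learning from Binary Labels.** Hard-label extraction of ReLU networks exploits their piecewise-linear boundaries (Chen et al. 2024; Carlini et al. 2025). For attention, Bhattamishra et al. (2026) treat one head by bisection. The closest work is the membership-query appendix of Kim and Kim (2026). A rescaling of the tokens there turns labels into values when $S\ne0$. Their query bound contains $2H(2d^2-1)$ bisections and a direction-estimation term of order $\epsilon^{-2}$. Table 1 compares the guarantees.

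| Result | Targets | Learner knows | Labels as $\epsilon\to0$ |
|---|---|---|---|
| Kim and Kim (2026) | $S\neq0$ | $H$, bisection brackets, stability constants | $O(\epsilon^{-2})$ |
| Theorem 6.5 | Every identifiable model | $H$, norm and separation bounds | $(H(d^2+d)-1)\log_2(1/\epsilon)+O(1)$ |

*Table 1: Recovery of $H\ge2$ heads from labels. Hidden constants depend on the target. The earlier algorithm is explicit, whereas ours uses unrestricted offline computation.*

**Tools.** The sign inequality for circulation models is cyclic monotonicity (Rockafellar 1966). Separating units by their complex poles goes back to Fefferman (1994), and Kim and Kim (2026) use it for attention. Konda (2026) studies attention identities by factoring Laurent polynomials. Marcotte and Bruna (2026, Appendix L.5) apply the theorem of Ax (1971) to analytic hypersurfaces and attention scores, for an interpolation problem. Our rigidity proof uses the same theorem. Its new part is the exclusion of all degenerate cases, for every parameter value, from length five onward.

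## 3 Definitions

### 3.1 Multi-Head Attention Model

Write $[n]=\{1,\ldots,n\}$. An input $X\in\mathbb R^{N\times d}$ has tokens $x_1,\ldots,x_N$ and final token $q=x_N$. A *model* is a nonempty set $M=\{(W_h,v_h):h\in[H]\}$ with distinct $W_h\in\mathbb R^{d\times d}$ and nonzero $v_h\in\mathbb R^d$. Every nonzero attention function has this canonical form. Put

$$
\theta_h=W_hq,\qquad a_{h,i}=\frac{e^{\theta_h^\top x_i}}{\sum_je^{\theta_h^\top x_j}},\qquad F_M(X)=\sum_{h=1}^H\sum_{i=1}^Na_{h,i}\,v_h^\top x_i .
$$

We write $a_h=(a_{h,i})_i$ for the attention distribution of head $h$, and $\alpha M$ for the model with values $\alpha v_h$. Let

$$
S=\sum_hv_h,\qquad b_M=\sum_hW_h^\top v_h,\qquad \mathcal V_M=\operatorname{span}\{v_1,\ldots,v_H\}.
$$

The function $F_M$ is odd and real analytic at each length. Repeating every token the same number of times does not change it.

### 3.2 Circulation Models

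A *circulation* is a family $\lambda_{hg}\ge0$, indexed by $h\ne g$, with $\sum_g\lambda_{hg}=\sum_g\lambda_{gh}$ for every $h$. For all scalars $f_h$ and vectors $\xi_h$, it satisfies

$$
\sum_{h,g}\lambda_{hg}(f_h-f_g)=0,\qquad
\sum_{h,g}\lambda_{hg}\,\xi_h^\top(\xi_h-\xi_g)=\frac12\sum_{h,g}\lambda_{hg}\|\xi_h-\xi_g\|^2. \tag{1}
$$

We call $M$ a *circulation model* if there are a vector $b\ne0$, a circulation $\lambda$, and vectors $k_{hg}$ such that

$$
W_h-W_g=k_{hg}b^\top\ \text{ whenever }\lambda_{hg}>0,\qquad v_h=\sum_g\lambda_{hg}k_{hg}. \tag{2}
$$

For example, take any matrix $W$ and distinct vectors $k_1,\ldots,k_H$, and set $W_h=W+k_hb^\top$ and $v_h=k_h-k_{h+1}$, with indices modulo $H$. Circulation models therefore exist for all $d\ge1$ and $H\ge2$. The counterexample of Kim and Kim is the case $d=1$, $H=2$.

### 3.3 Problem Statement

The label of $X$ is $\operatorname{MQ}_M(X)=\mathbf 1\{F_M(X)>0\}$. A model $M$ is *identifiable* if the only models with the same labels on all inputs are $\alpha M$, $\alpha>0$.

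We call $M$ *sensitive on* $U\subseteq\mathbb R^{N\times d}$ if some $X,X'\in U$ with the same final token satisfy $F_M(X)>0>F_M(X')$. It is *sensitive at length $N$* if this holds for $U=\mathbb R^{N\times d}$, and *blind* if it is sensitive at no length.

## 4 Classification of Blind Models

We first compute the labels of a circulation model.

**Proposition 4.1 (Divergence identity).** *If $M$ satisfies (2), then $b_M$ is a positive multiple of $b$, and*

$$
(b^\top q)\,F_M(X)=\sum_{h,g}\lambda_{hg}\operatorname{KL}(a_h\,\|\,a_g). \tag{3}
$$

*Moreover, $\operatorname{MQ}_M(X)=1$ if and only if $b^\top q>0$ and the orthogonal projections of the tokens onto $\mathcal V_M$ are not all equal. The model $M$ is blind.*

*Proof.* By (2), $(b^\top q)v_h=\sum_g\lambda_{hg}(\theta_h-\theta_g)$. Put $y_h=\sum_ia_{h,i}x_i$ and $f_h=\log\sum_ie^{\theta_h^\top x_i}$. The Kullback–Leibler divergence is

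$$
\operatorname{KL}(a_h\|a_g)=y_h^\top(\theta_h-\theta_g)-f_h+f_g .
$$

Since $F_M=\sum_hv_h^\top y_h$, the first identity in (1) gives (3).

Now let $b^\top q=1$. The second identity in (1), with $\xi_h=\theta_h$, gives $b_M^\top q=\frac12\sum\lambda_{hg}\|k_{hg}\|^2$. This is a positive constant, so $b_M$ is a positive multiple of $b$. If $e\perp\mathcal V_M$, the same identity with $\xi_h=e^\top\theta_h$ gives $\sum\lambda_{hg}(e^\top k_{hg})^2=0$. Together with (2), this shows that the $k_{hg}$ with $\lambda_{hg}>0$ span $\mathcal V_M$.

By (3), $F_M\ge0$ where $b^\top q>0$ and $F_M\le0$ where $b^\top q<0$. Continuity gives $F_M=0$ where $b^\top q=0$, so $M$ is blind. If $b^\top q\neq0$ and $\lambda_{hg}>0$, then $a_h=a_g$ exactly when $k_{hg}^\top x_i$ does not depend on $i$. The description of the labels follows. ∎

For the converse, we use token multiplicities as biases in the softmax. They allow the heads to sample the gradient of any piecewise-linear convex function.

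**Theorem 4.2 (Blind models).** *A model is blind if and only if it is a circulation model.*

*Proof.* Let $M$ be blind. The input with tokens $x,0$ has output $S^\top x/2$, so $S=0$ and $H\ge2$.

*A convexity inequality.* Fix $q$ with distinct $\theta_h$. Two sequences ending in $q$ can be brought to a common length by repeating tokens. Hence there is $\sigma\in\{\pm1\}$ with $\sigma F_M\ge0$ on all sequences ending in $q$. For arbitrary $f_h\in\mathbb R$ and $y_h\in\mathbb R^d$, define

$$
\ell_h(\theta)=f_h+y_h^\top(\theta-\theta_h),\qquad
\delta_{hg}=\ell_g(\theta_g)-\ell_h(\theta_g)=f_g-f_h+y_h^\top(\theta_h-\theta_g).
$$

We claim that

$$
\delta_{hg}\ge0\ \text{ for all }h\ne g\quad\Longrightarrow\quad\sigma\sum_hv_h^\top y_h\ge0. \tag{4}
$$

Suppose first that all $\delta_{hg}>0$, and choose $c>-\min_h\ell_h(0)$. Concatenate $H$ blocks, where block $h$ consists of $\lceil e^{T(c+\ell_h(0))}\rceil$ copies of $q+T(y_h-y_H)$. The final token is $q$. As $T\to\infty$, head $g$ gives block $h$ a total weight proportional to $(1+o(1))e^{T\ell_h(\theta_g)}$, so it concentrates on block $g$. Since $S=0$, we obtain $F_M/T\to\sum_gv_g^\top y_g$, which proves (4) in this case. The choice $f_h=\|\theta_h\|^2/2$, $y_h=\theta_h$ has all $\delta_{hg}>0$. Adding a small multiple of it and taking a limit proves (4) in general.

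*A circulation for each final token.* By Farkas' lemma, there are $\lambda_{hg}\ge0$ with $\sigma\sum v_h^\top y_h=\sum\lambda_{hg}\delta_{hg}$ identically in $(f,y)$. Comparing coefficients of $f$ shows that $\lambda$ is a circulation. Comparing coefficients of $y$ and then using (1) gives

$$
\sigma v_h=\sum_g\lambda_{hg}(\theta_h-\theta_g),\qquad
\sigma\,b_M^\top q=\frac12\sum_{h,g}\lambda_{hg}\|\theta_h-\theta_g\|^2>0. \tag{5}
$$

Thus $b:=b_M$ is nonzero and $\sigma=\operatorname{sign}(b^\top q)$.

*Passing to rank one.* For $h\neq g$, write $h\sim g$ if $W_h-W_g$ vanishes on $b^\perp$. In that case $W_h-W_g=k_{hg}b^\top$ with $k_{hg}\ne0$. Choose $q_0\in b^\perp$ such that $(W_h-W_g)q_0\ne0$ for all other pairs, and put $q_t=q_0+tb/\|b\|^2$.

For small $t>0$ the vectors $W_hq_t$ are distinct, so (5) holds at $q_t$ with $\sigma=1$ and a circulation $\lambda(t)$. Since $b^\top q_t=t$, its second equation gives $\lambda_{hg}(t)=O(t)$ for $h\not\sim g$. Set $\mu_{hg}(t)=t\lambda_{hg}(t)$ for $h\sim g$. As $t\to0$,

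$$
\sum_{g\sim h}\bigl(\mu_{hg}(t)-\mu_{gh}(t)\bigr)\to0,\qquad
\sum_{g\sim h}\mu_{hg}(t)\,k_{hg}\to v_h .
$$

A linear image of a nonnegative orthant is closed, so some $\mu\ge0$ attains all these limits. It is a circulation satisfying (2). The other implication is Proposition 4.1. ∎

Once $b=b_M$ is computed, (2) is a linear feasibility problem in at most $H(H-1)$ variables.

## 5 Rigidity of the Decision Boundary

### 5.1 Fixing the Final Token

Throughout this section, $N\ge5$ and $n=N-1$. Fix matrices $W_1,\ldots,W_K$ and a final token $q$ with distinct $\theta_h=W_hq$. To compare two models, we allow zero entries in the value tuple $v=(v_1,\ldots,v_K)$. Write $x_i=q+u_i$, so that $u_N=0$ and $u=(u_1,\ldots,u_n)\in\mathbb R^{nd}$. With

$$
D_h=\sum_{i=1}^Ne^{\theta_h^\top u_i},\qquad G_i^v=\sum_h\frac{e^{\theta_h^\top u_i}}{D_h}v_h,\qquad S^v=\sum_hv_h=\sum_{i=1}^NG_i^v,
$$

the output is

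$$
F^v(u)=q^\top S^v+\sum_{i=1}^nu_i^\top G_i^v(u). \tag{6}
$$

Put $\Delta^v=\prod_{h:v_h\ne0}D_h$. We call $q$ *admissible* for $v$ if $S^v=0$ or $q^\top S^v\ne0$. A nonzero $v$ is *uniform* if its only nonzero entry belongs to a head with $\theta_h=0$.

Let $\Gamma\subset\mathbb R^d$ be the group generated by $\mathbb Z^d$ and the $\theta_h$. It is free abelian of some rank $r$. Let $E$ be the complex span of the functions $\exp(\sum_{i\le n}\gamma_i^\top u_i)$ with $\gamma_i\in\Gamma$, and let $\mathbb K$ be its fraction field. Products of monomials with distinct exponentials are linearly independent. Hence $E$ is a Laurent polynomial ring in $rn$ variables, and the ring of functions $E[u]$ is a polynomial ring over $E$. In particular, $E[u]$ is a unique factorization domain of dimension $rn+dn$. We regard (6) as a polynomial of degree at most one in $\mathbb K[u]$.

### 5.2 Middle-Token Separation

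Choose $e\in\mathbb R^d$ with distinct $w_h=\theta_h^\top e$. Then choose $\beta>0$ with distinct $\nu_h=\max\{w_h,-\beta w_h\}$. Evaluate at $u_i=(t_i-t_N)e$, where $t_1,\ldots,t_{N-2}$ are fixed, $t_{N-1}=T$, and $t_N=-\beta T$. When $w_h\ne0$, one of the last two tokens dominates the denominator of head $h$. Therefore, as $T\to\infty$,

$$
e^{\nu_hT}a_{h,i}\to\kappa_he^{w_ht_i}\quad(i\le N-2),\qquad
\kappa_h=\begin{cases}1,&w_h\ne0,\\1/N,&w_h=0.\end{cases} \tag{7}
$$

The heads thus attend to the middle tokens at distinct exponential rates.

**Lemma 5.1 (Proportional outputs).** *Let $v\ne0$. Then $F^v$ has degree exactly one in $\mathbb K[u]$. If $F^{v'}=\rho F^v$ for some $\rho\in\mathbb K$, then $v'\in\mathbb Rv$.*

*Proof.* Define the *leading index* $h$ of $v$ as the one minimizing $\nu_h$ subject to $v_h\neq0$. By (7), $e^{\nu_hT}G_i^v\to\kappa_he^{w_ht_i}v_h$ for $i=1,2$. Hence $G_1^v\ne0$, which proves the first claim.

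Comparing coefficients in $F^{v'}=\rho F^v$ gives

$$
G_1^{v'}(G_2^v)^\top=G_1^v(G_2^{v'})^\top. \tag{8}
$$

Let $v'$ be any nonzero solution of (8), with leading index $g$. Taking limits yields

$$
e^{w_gt_1+w_ht_2}\,v'_gv_h^\top=e^{w_ht_1+w_gt_2}\,v_h(v'_g)^\top\qquad\text{for all }t_1,t_2 .
$$

Thus $g=h$ and $v'_h=\alpha v_h$ for some real $\alpha$. The tuple $v'-\alpha v$ also solves (8), and its entry $h$ is zero. It must therefore vanish. ∎

### 5.3 Division on a Boundary Piece

Two degeneracies must be excluded: a flat piece of boundary, and a factor of the output that involves only exponentials. The next two lemmas are proved in Appendix S1.

**Lemma 5.2 (No flat pieces).** *Let $v\ne0$ and let $q$ be admissible for $v$. If $F^v$ vanishes on an affine hyperplane, then $v$ is uniform.*

**Lemma 5.3 (No exponential factors).** *If $v\ne0$ and $S^v=0$, then every common divisor in $E$ of the coordinates of $\Delta^vG_1^v,\ldots,\Delta^vG_n^v$ is a unit.*

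We use the following theorem of Ax (1971, Theorem 3). If convergent power series $y_1,\ldots,y_k$ in variables $\tau_1,\ldots,\tau_m$ are linearly independent over $\mathbb Q$ modulo constants, then

$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\ldots,y_k,e^{y_1},\ldots,e^{y_k})\ge k+\operatorname{rank}(\partial y_i/\partial\tau_j). \tag{9}
$$

A *hypersurface piece* is a nonempty connected real-analytic submanifold of $\mathbb R^{nd}$ of codimension one.

**Proposition 5.4 (Division).** *Let $v\neq0$ be nonuniform, let $q$ be admissible for $v$, and let $F^v$ vanish on a hypersurface piece $Z$. Then every element of $E[u]$ that vanishes on $Z$ is divisible by $F^v$ in $\mathbb K[u]$. Moreover, $\nabla F^v\ne0$ on a dense subset of $Z$.*

*Proof.* The elements vanishing on $Z$ form a prime ideal $\mathfrak p\subset E[u]$. It contains $\Delta^vF^v\ne0$. Let $\gamma_1,\ldots,\gamma_r$ be a basis of $\Gamma$, and consider the $rn$ functions $\gamma_j^\top u_i$ in a chart of $Z$. A rational relation among them modulo constants would make $Z$ an open subset of an affine hyperplane. Then $F^v$ would vanish on that hyperplane, contrary to Lemma 5.2.

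These functions have the same real span as the coordinates of $u$, so their Jacobian has rank $dn-1$. By (9), $E[u]/\mathfrak p$ has transcendence degree at least $rn+dn-1$. Hence $\mathfrak p$ has height one and is generated by an irreducible element $\Psi$.

Suppose that $\Psi\in E$. Then it divides every coefficient of $\Delta^vF^v$. If $S^v=0$, this contradicts Lemma 5.3. If $S^v\ne0$, then $\Psi$ divides $(q^\top S^v)\Delta^v$, which has no real zero. This is also impossible. Thus $\Psi$ has degree one, and $\Delta^vF^v=C\Psi$ with $0\ne C\in E$. The first claim follows.

If $\nabla F^v$ vanished on a nonempty open subset of $Z$, it would vanish on all of $Z$. Since $C\notin\mathfrak p$, every first derivative of $\Psi$ would lie in $\mathfrak p$. The ideal $\mathfrak p=(\Psi)$ would then be closed under differentiation. So $\Psi$ would vanish to infinite order on $Z$, which contradicts $\Psi\ne0$. ∎

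**Theorem 5.5 (Local rigidity).** *Let $N\ge5$, and let $M$ be sensitive on an open convex set $U\subseteq\mathbb R^{N\times d}$. Let $M'$ be a model, with any number of heads, such that $F_MF_{M'}\ge0$ on $U$. Then $M'=\alpha M$ for some $\alpha>0$. In particular, this holds if the two models have the same labels on $U$.*

*Proof.* List the distinct matrices of both models as $W_1,\ldots,W_K$, and pad their value tuples $v,v'$ with zeros. Sensitivity persists under a small change of the final token. We can therefore choose $q$ with distinct $\theta_h$, admissible for $v$ and $v'$, such that $F^v$ takes both signs on the corresponding slice of $U$.

Join a positive and a negative point of this slice by a segment. On every nearby parallel segment, $F^v$ has a zero at which it changes sign. Since $F^vF^{v'}\ge0$, the function $F^{v'}$ vanishes there too. The projection of the common zero set along the segment thus contains an open subset of $\mathbb R^{nd-1}$. The common zero set is a proper analytic set, hence a countable union of analytic submanifolds of positive codimension. It must therefore contain a hypersurface piece $Z$.

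If $v$ is nonuniform, apply Proposition 5.4 to $\Delta^{v'}F^{v'}$. Comparing degrees gives $F^{v'}=\rho F^v$ with $\rho\in\mathbb K$, and Lemma 5.1 gives $v'=\alpha v$.

If $v$ is uniform, then $F^v=v_h^\top(q+\frac1N\sum_iu_i)$ for one index $h$. So $Z$ is open in a hyperplane, on which $F^{v'}$ vanishes. By Lemma 5.2, $v'$ is uniform, necessarily with the same index. The two affine functions have the same zero set, so again $v'=\alpha v$.

In both cases $\alpha>0$, because $v'\neq0$ and $F^vF^{v'}\ge0$. ∎

## 6 Identification Guarantees and Extensions

### 6.1 Models with the Same Labels

**Theorem 6.1 (Label equivalence).** *Two models $M$ and $M'$ have the same labels on all inputs if and only if at least one of the following holds.*

1. *$M'=\alpha M$ for some $\alpha>0$.*
2. *Both are circulation models, $b_{M'}$ is a positive multiple of $b_M$, and $\mathcal V_{M'}=\mathcal V_M$.*

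*Consequently, a model is identifiable if and only if it is not a circulation model.*

*Proof.* The first condition clearly suffices, and the second suffices by Proposition 4.1.

Suppose that the labels agree. If one of the models is not a circulation model, Theorem 4.2 makes it sensitive at some length $N$. Repeating tokens makes it sensitive at length $5N$, and Theorem 5.5 gives the first condition.

If both are circulation models, apply Proposition 4.1. The final tokens of inputs with label one form the half-space $\{b_M^\top q>0\}$. For such a $q$, the input with tokens $q+u,q$ has label zero exactly when $u\perp\mathcal V_M$. This gives the second condition.

Finally, adding a common nonzero matrix to all $W_h$ preserves (2). It changes the set of score matrices of a circulation model without changing its labels. ∎

### 6.2 Sequence Length

**Corollary 6.2 (Five tokens).** *Suppose that $S\ne0$, or that some head $h$ satisfies $\operatorname{rank}(W_h-W_g)\ge2$ for all $g\ne h$. Then $M$ is sensitive at length five, and its labels at that length determine it up to a positive scale.*

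*Proof.* If $S\ne0$, the input with tokens $x,0,0,0,0$ has output $S^\top x/5$, which takes both signs.

In the other case, let $\Omega=\mathbb R^d\setminus\bigcup_{g\ne h}\ker(W_h-W_g)$. This set is connected, because the removed subspaces have codimension at least two. For $q\in\Omega$, merge heads with equal $W_gq$. Head $h$ is unaffected, so by Lemma 5.1 some five-token input ending in $q$ has nonzero output. Let $\Omega_+$ and $\Omega_-$ consist of those $q\in\Omega$ that admit a positive and a negative output, respectively. These open sets cover $\Omega$, and $\Omega_-=-\Omega_+$ by oddness. They therefore intersect, so $M$ is sensitive at length five.

In both cases Theorem 5.5 applies. ∎

Thus the labels identify almost every model with $S=0$ once $d\ge2$. The next two results, proved in Appendix S2, show that Theorem 5.5 is sharp and that Theorem 6.1 admits no bound on the length.

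**Proposition 6.3 (Four tokens do not suffice).** *Fix nonzero $e,b\in\mathbb R^d$. The models*

$$
M_c=\{(c\,eb^\top,e),\ (-c\,eb^\top,e),\ (0,-2e)\},\qquad c>0,
$$

*have the same labels on all inputs of length at most four. Each is sensitive at lengths three, four, and five.*

**Proposition 6.4 (Arbitrarily late sensitivity).** *Let $d=1$, $L\ge1$, and $0<\eta<L^{-2}$. The model $\{(1,-1),(2,1+\eta),(3,-\eta)\}$ is identifiable. On all inputs of length at most $L$, however, it has the labels of the circulation model $\{(1,-1),(2,1)\}$.*

### 6.3 Query Complexity

Remove the scale ambiguity by requiring $\sum_h\|v_h\|^2=1$. The normalized tuples $(W_h,v_h)_{h\in[H]}$ form a manifold $\mathcal M$ of dimension

$$
n_H=H(d^2+d)-1 .
$$

Let $\mathcal K_B\subset\mathcal M$ be the compact set on which $\|W_h\|_F\le B$ and $\|W_h-W_g\|_F\ge1/B$ for $h\ne g$. Following Kim and Kim (2026), we measure error by

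$$
\operatorname{dist}(M,M')=\min_\pi\max_h\bigl(\|W_h-W'_{\pi(h)}\|_F+\|v_h-v'_{\pi(h)}\|\bigr),
$$

where $\pi$ ranges over permutations of $[H]$.

**Theorem 6.5 (Optimal number of labels).** *Let $H\ge2$. There is a deterministic learner, given $d$, $H$, $B$, and $\epsilon\in(0,1)$, with the following guarantee. For every identifiable model $M\in\mathcal K_B$, it halts after at most*

$$
n_H\log_2(1/\epsilon)+C_{M,B}
$$

*membership queries and returns $\widehat M$ with $\operatorname{dist}(\widehat M,M)\le\epsilon$. One constant $C_{M,B}$ serves for all $\epsilon$ and all targets sufficiently close to $M$. If $M$ is sensitive on a given open convex set $U\subseteq\mathbb R^{N\times d}$ with $N\ge5$, all queries can be taken in $U$.*

*Conversely, a randomized learner that achieves error $\epsilon$ with probability at least $1/2$, for every model in a nonempty open subset of $\mathcal M$, needs $n_H\log_2(1/\epsilon)-O(1)$ queries in the worst case.*

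*Proof sketch.* Proposition 5.4 also applies to derivatives of the output with respect to the parameters. It shows that no nonzero tangent direction fixes the boundary to first order. Hence the positions of $n_H$ boundary crossings determine the model locally, with Lipschitz dependence. The learner finds and certifies such crossings after finitely many queries, and then bisects each of them. The complete proof is in Appendix S3. ∎

## 7 Conclusion

Binary labels determine a multi-head attention model up to scale, except when the model is a circulation model. In that case the labels agree almost everywhere with a linear classifier of the final token. For all other models, an arbitrarily small ball of inputs can identify every head, and asymptotically one label per parameter per bit of accuracy is necessary and sufficient. Our learner assumes exact labels, and its additive constant is not explicit. A polynomial-time learner for the identifiable models with $S=0$ remains open.

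## References

- Ax, J. 1971. On Schanuel's conjectures. *Annals of Mathematics* 93, 252–268.
- Bhattamishra, S.; Shah, K.; Hahn, M.; and Kanade, V. 2026. Provably learning attention with queries. ICML. arXiv:2601.16873.
- Carlini, N.; Chávez-Saab, J.; Hambitzer, A.; Rodríguez-Henríquez, F.; and Shamir, A. 2025. Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. EUROCRYPT.
- Chen, Y.; Dong, X.; Guo, J.; Shen, Y.; Wang, A.; and Wang, X. 2024. Hard-label cryptanalytic extraction of neural network models. ASIACRYPT.
- Fefferman, C. 1994. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10, 507–555.
- Kim, S.; and Kim, I. 2026. Provably learning multi-head attention with queries. arXiv:2608.03294.
- Konda, P. V. 2026. Identifiability of LLaMA-style decoders. arXiv:2612.02679.
- Marcotte, S.; and Bruna, J. 2026. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.
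- Rockafellar, R. T. 1966. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics* 17, 497–510.
- Sarangi, S.; Sverdlov, Y.; Dayan, A.; Maron, H.; and Dym, N. 2026. Finite probes suffice: identifiability and universality for weight-space learning. arXiv:2609.33901.
- Tran, V.-H.; et al. 2025. Equivariant neural functional networks for Transformers. ICLR.
- Vaswani, A.; et al. 2017. Attention is all you need. NeurIPS.
- Wang, S.; Lei, H.; Wei, L.; Liu, Q.; Hu, K.; and Wang, M. 2026. Cryptanalytic extraction of multi-head softmax attention models. IACR ePrint 2026/1678.
- Zhang, Y.; Zhu, Y.; Yang, Y.; and He, P. 2026. Exact Hessian-commutant learning of orthogonal multi-head softmax attention. arXiv:2612.11244.

# Supplementary Material

## S1 Flat Pieces and Exponential Factors

Both lemmas follow from one statement about complex poles. For $t\in\mathbb C^N$, write $e^{wt}=(e^{wt_i})_{i\in[N]}$ and $p_w(t)=\sum_ie^{wt_i}$. Given distinct reals $w_h$ and nonzero scalars $c_h$, define

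$$
P(t)=\sum_hc_h\,e^{w_ht}\prod_{g\ne h}p_{w_g}(t)\in\mathbb C^N. \tag{10}
$$

**Lemma S1.1 (Avoiding the poles).** *Let $N\ge5$ and $0\ne\mu\in\mathbb C^N$. Let $V\subset\mathbb C^N$ be an irreducible closed analytic hypersurface with $P(V)\subseteq\mathbb C\mu$. Then no $p_{w_h}$ has a zero on $V$.*

*Proof.* Consider any collection of at most three of the vectors $\mu$ and $e^{w_ht}$, where $w_h\ne0$. The possible linear relations among them form a projective space of dimension at most two. A relation cannot involve $\mu$ alone. Each fixed relation therefore confines every $t_i$ to the zero set of a nonzero entire function, which is discrete. Hence all such collections are linearly independent outside an analytic set $A\subset\mathbb C^N$ of dimension at most two.

Suppose that $p_{w_1}$ has a zero on $V$. If some $p_{w_h}$ vanishes identically on $V$, index the heads so that $p_{w_1}$ does. Let $Y$ be an irreducible component of $V\cap\{p_{w_1}=0\}$. Then $\dim Y\ge N-2\ge3$. Let $I$ be the set of $h$ for which $p_{w_h}$ vanishes on $Y$. These indices have $w_h\neq0$, since $p_0=N$.

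Choose a smooth point $t^0\in Y\setminus A$ with $p_{w_h}(t^0)\ne0$ for $h\notin I$. The gradients $w_he^{w_ht^0}$, $h\in I$, annihilate the tangent space of $Y$. Any three or fewer of them are independent, so $|I|\le\operatorname{codim}Y\le2$. Thus $\mu$ and the vectors $e^{w_ht^0}$, $h\in I$, are independent.

If $Y=V$, then $I=\{1\}$ and $P(t^0)$ is a nonzero multiple of $e^{w_1t^0}$. This contradicts $P(t^0)\in\mathbb C\mu$.

Otherwise, approach $t^0$ through points of $V$ at which no $p_{w_h}$ vanishes. At these points, $\sum_hc_he^{w_ht}/p_{w_h}(t)\in\mathbb C\mu$. The terms with $h\notin I$ stay bounded. By independence modulo $\mu$, so does each coefficient $c_h/p_{w_h}(t)$ with $h\in I$. This contradicts $p_{w_1}(t^0)=0$. ∎

In the next two proofs we discard heads with $v_h=0$ and omit the superscript $v$.

*Proof of Lemma 5.2.* Let $F$ vanish on $L=\{u:\langle\zeta,u\rangle=c\}$, where $\zeta=(\zeta_1,\ldots,\zeta_n)\ne0$. Write $G=(G_1,\ldots,G_n)$, and parameterize $L$ by $u=u^0+\sum_js_j\xi_j$, where the $\xi_j$ form a basis of $\zeta^\perp$. Then

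$$
0=q^\top S+\langle u^0,G\rangle+\sum_js_j\langle\xi_j,G\rangle\qquad\text{on }L .
$$

After multiplication by $\Delta$, the coefficients of $1$ and of each $s_j$ are exponential sums in $s$, so each vanishes. Hence $G=\rho(u)\zeta$ on $L$ for a scalar function $\rho$ with $q^\top S+c\rho=0$.

If $S=0$, then $G_N=-\rho\sum_i\zeta_i$. If $S\ne0$, admissibility forces $\rho$ to be constant, and then $G_N$ is constant too. In both cases $(G_1,\ldots,G_N)$ stays on a fixed line through the origin as $u$ ranges over $L$.

Suppose that $\theta_1\ne0$. Choose $e$ so that the $w_h=\theta_h^\top e$ are distinct, $w_1\ne0$, all $c_h=v_h^\top e$ are nonzero, and some $\zeta_i^\top e$ is nonzero. The substitution $u_i=(t_i-t_N)e$ pulls $L$ back to a real affine hyperplane in $\mathbb R^N$. On it, $P=(e^\top G_i)_{i\in[N]}\prod_hp_{w_h}$ lies on a fixed line. By analyticity the same holds on its complexification $V$.

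This real hyperplane contains a line $t^0+s\xi$ such that the entries of $\xi$ are not all equal. Along it, $p_{w_1}$ is an exponential sum in $s$ with positive coefficients and at least two distinct frequencies. Such a sum has a complex zero, since otherwise Hadamard's factorization would make it a single exponential. So $p_{w_1}$ has a zero on $V$, contrary to Lemma S1.1. Every remaining head therefore has $\theta_h=0$. ∎

*Proof of Lemma 5.3.* Suppose that a nonunit $C\in E$ divides all the stated coordinates. By Lemma 5.1 it is nonzero, so it has at least two terms. Since $S=0$, it also divides the coordinates of $\Delta G_N$, and there are at least two heads.

Choose $e$ with all $c_h=v_h^\top e\ne0$. Choose a homomorphism $\phi:\Gamma\to\mathbb Z$ that is injective on the finite set consisting of the $\theta_h$ and all exponents $\gamma_i$ occurring in $C$. Put $w_h=\phi(\theta_h)$. After reindexing and possibly negating $\phi$, we have $w_1>0$.

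Apply the ring homomorphism $e^{\gamma^\top u_i}\mapsto(z_i/z_N)^{\phi(\gamma)}$. Write $z_i=e^{t_i}$, so that $p_{w_h}$ and $P$ become Laurent polynomials in $z$. The image of $e^\top\Delta G_i$ is a monomial times $P_i$. The image of $C$ is homogeneous and has at least two terms. Hence some irreducible homogeneous polynomial $C_1(z)$, not a multiple of a variable, divides every $P_i$ in the Laurent ring.

Apply Lemma S1.1 to the components of $\{t:C_1(e^t)=0\}$. It shows that $C_1$ and $p_{w_h}$ have no common zero with all coordinates nonzero, for any $h$.

The polynomials $C_1$ and $p_{w_1}$ both vanish at the origin. Their common zero set therefore has an irreducible component $Y$ of dimension at least $N-2$. This component lies in a coordinate hyperplane, say $\{z_N=0\}$. For $w>0$, the polynomials $\bar p_w=z_1^w+\cdots+z_{N-1}^w$ are irreducible, because they define smooth projective hypersurfaces and $N-1\ge3$. Thus $Y=\{z_N=0,\ \bar p_{w_1}=0\}$. We can choose $z^0\in Y$ with $z^0_1,\ldots,z^0_{N-1}\ne0$ and with $\bar p_{w_h}(z^0)\ne0$ for every other positive $w_h$.

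Approach $z^0$ through zeros of $C_1$ with all coordinates nonzero. At these points $P_1=0$ and no $p_{w_h}$ vanishes, so

$$
\sum_h\frac{c_hz_1^{w_h}}{p_{w_h}(z)}=0 .
$$

The term $h=1$ is unbounded. The other terms with $w_h\ge0$ have finite limits, and those with $w_h<0$ tend to zero. This is a contradiction. ∎

## S2 Short Sequences

For scalars $s_1,\ldots,s_N$, let $\Lambda(w)=\log\sum_ie^{ws_i}$ and $m(w)=\Lambda'(w)$.

*Proof of Proposition 6.3.* With $s_i=e^\top x_i$ and $w=c\,b^\top q$, the output is

$$
\Phi(w)=m(w)+m(-w)-2m(0).
$$

It is even in $w$, zero at $w=0$, and unchanged by translating the $s_i$. It suffices to show that, for $N\le4$, its sign is the same for all $w>0$. For $N\le2$ it is identically zero.

For $N=3$, the output is zero if the $s_i$ coincide. Otherwise an increasing affine change, which rescales $w$ and $\Phi$ by positive factors, brings them to $-1,s,1$ with $|s|\le1$. Put $k=\cosh w$ and $l=\cosh sw$. Substituting $m(w)=(2\sinh w+se^{sw})/(2k+e^{sw})$ gives

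$$
\Phi(w)=-\frac43\cdot\frac{3\sinh w\sinh sw+s\,(2k^2-kl-1)}{4k^2+4kl+1}.
$$

Since $l\le k$ and $k>1$, the sign is $-\operatorname{sign}s$.

For $N=4$, write the centered values as $A+B+C$, $A-B-C$, $-A+B-C$, and $-A-B+C$. Then

$$
\tfrac14e^{\Lambda(w)}=\cosh wA\cosh wB\cosh wC+\sinh wA\sinh wB\sinh wC,
$$

and so

$$
\Phi(w)=\frac{d}{dw}\bigl(\Lambda(w)-\Lambda(-w)\bigr)=2\frac{d}{dw}\operatorname{artanh}(\tanh wA\tanh wB\tanh wC).
$$

For $w>0$ its sign is that of $ABC$.

Finally, fix $N\in\{3,4,5\}$ and values $s_i$ with nonzero third central moment $\Lambda'''(0)$. Then $\Phi(w)=w^2\Lambda'''(0)+O(w^4)$ is nonzero for small $w>0$. Choose $q$ giving such a $w$, and translate the $s_i$ so that $s_N=e^\top q$. Reflecting them about $s_N$ keeps the final token and negates the output. This proves sensitivity. ∎

**Remark (Three tokens, any rank).** At length three the ambiguity is not confined to rank one. Let $f_W$ be the output of a head $(W,v)$, with $W\ne0$ and $v\ne0$. Then $f_{2W}-f_W$ and $2f_W+f_{-W}-3f_0$ have the same sign on every three-token input. Indeed, put $z_i=e^{x_i^\top Wq}$, $p_k=\sum_iz_i^k$, and $R=p_2/p_1^2\in(0,1)$. Newton's identity gives $1-R=2z_1z_2z_3\,p_{-1}/p_1^2$. With the derivation $\partial=\sum_i(v^\top x_i)z_i\partial_{z_i}$, the two outputs are $\frac12\partial\log R$ and $-\partial\log(1-R)$. Both have the sign of $\partial R$.

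*Proof of Proposition 6.4.* Take $s_i=x_i$. The outputs of the two-head and three-head models are

$$
F_0=m(2q)-m(q),\qquad F_\eta=F_0-\eta\bigl(m(3q)-m(2q)\bigr).
$$

Let $a_i(w)$ be the softmax weights at $w$, and let $x_*=\max_ix_i$. For $0\le w\le w'$,

$$
a_i(w')\le e^{w'(x_i-x_*)}\le e^{w(x_i-x_*)}\le Na_i(w).
$$

Since $m'(w)=\frac12\sum_{i,j}a_i(w)a_j(w)(x_i-x_j)^2$, we obtain $0\le m'(w')\le N^2m'(w)$. For $q\ge0$, integration gives $F_0\ge0$ and $(1-\eta N^2)F_0\le F_\eta\le F_0$. The signs therefore agree when $N\le L$. Oddness covers $q<0$.

Now take one token $1+u$ followed by $k$ copies of $1$. A head with score $w$ gives the first token weight $e^{wu}/(k+e^{wu})$. As $k\to\infty$, the ratio $F_\eta/u$ tends to $1$ for $u=\frac23\log k$, and to $-\eta$ for $u=\frac25\log k$. The three-head model is thus sensitive at all large lengths, and Theorem 5.5 applies. ∎

## S3 Proof of the Query Bound

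Let $M\in\mathcal K_B$ be identifiable. By Theorems 4.2 and 6.1, and by repeating tokens, it is sensitive on an open convex set $U\subseteq\mathbb R^{N\times d}$ with $N\ge5$. Let

$$
\mathcal B=\{X\in U:F_M(X)=0,\ \nabla F_M(X)\ne0\}.
$$

**Lemma S3.1 (First-order rigidity).** *Let $(\dot W_h,\dot v_h)_h$ be tangent to $\mathcal M$ at $M$, and let $\dot F$ be the corresponding derivative of the output. If $\dot F=0$ on $\mathcal B$, then the tangent vector is zero.*

*Proof.* Take a final token $q$ such that the $\theta_h$ are distinct, $q$ is admissible, and $F^v$ takes both signs on the slice of $U$. Such tokens form a nonempty open set. Since $H\ge2$, the tuple $v$ is nonuniform. As in the proof of Theorem 5.5, $F^v$ vanishes on a hypersurface piece $Z$ in the slice. By the second claim of Proposition 5.4 and continuity, $\dot F$ vanishes on $Z$.

With $\dot\theta_h=\dot W_hq$, we have

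$$
\dot F=F^{\dot v}+\sum_h\sum_{i,j\le n}(v_h^\top u_i)(\dot\theta_h^\top u_j)\bigl(\mathbf 1_{i=j}\,a_{h,i}-a_{h,i}a_{h,j}\bigr).
$$

Since $(\Delta^v)^2\dot F\in E[u]$, Proposition 5.4 shows that $F^v$ divides $\dot F$ in $\mathbb K[u]$. The quadratic part of $\dot F$ is therefore a product of two linear forms over $\mathbb K$, and it has rank at most two.

Suppose that some $\dot\theta_h\ne0$. Choose $e$ in Section 5.2 so that some $c_h=(v_h^\top e)(\dot\theta_h^\top e)$ is nonzero. Keeping its coefficients in $\mathbb K$ fixed, restrict the quadratic form to $u_i=s_ie$ for $i\le3$ and $u_i=0$ otherwise. Its matrix is

$$
J=\sum_hc_h\bigl(\mathbf 1_{i=j}\,a_{h,i}-a_{h,i}a_{h,j}\bigr)_{i,j\le3},
$$

so $\det J$ is the zero function. Let $h$ minimize $\nu_h$ subject to $c_h\ne0$. Apply (7) with $t_1=t_2=t_3=0$, which is allowed because $N-2\ge3$. Then $e^{\nu_hT}J$ tends to $c_hI_3$ if $w_h\ne0$, and to $c_h(I_3/N-\mathbf 1\mathbf 1^\top/N^2)$ if $w_h=0$. Both limits are nonsingular, a contradiction.

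Thus $\dot W_hq=0$ on an open set of $q$, so every $\dot W_h$ is zero. Now $F^v$ divides $F^{\dot v}$, and Lemma 5.1 gives $\dot v\in\mathbb Rv$. Tangency to the unit sphere gives $\dot v=0$. ∎

*Proof of Theorem 6.5.*

*Local coordinates.* By Lemma S3.1, there are $Y_1,\ldots,Y_{n_H}\in\mathcal B$ such that the map $M'\mapsto(F_{M'}(Y_j))_j$ on $\mathcal M$ has an invertible differential at $M$. The differential depends continuously on the parameters and on the $Y_j$. Hence there are an open neighborhood $\mathcal N$ of $M$, balls $U_j\subset U$ of diameter at most one about $Y_j$, and a constant $K_0$ such that

$$
\operatorname{dist}(M',M'')\le K_0\max_j|F_{M'}(Y'_j)-F_{M''}(Y'_j)|
$$

for all $M',M''\in\mathcal N$ and $Y_j'\in U_j$. We may take $\mathcal N$ bounded, so that the functions $F_{M''}$ are uniformly Lipschitz on these balls. There is then a constant $K_1$ such that, for $M',M''\in\mathcal N$ and $Y'_j,Y''_j\in U_j$,

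$$
F_{M'}(Y'_j)=F_{M''}(Y''_j)=0\ \text{ for all }j
\quad\Longrightarrow\quad
\operatorname{dist}(M',M'')\le K_1\max_j\|Y'_j-Y''_j\|_F. \tag{11}
$$

*First stage.* The learner queries a fixed sequence $X_1,X_2,\ldots$ that is dense in $\mathbb R^{N\times d}$ for every $N\ge5$. If $U$ is given, it uses a dense sequence in $U$ instead. Say that $M'\in\mathcal K_B$ *agrees* with label one at $X$ if $F_{M'}(X)\ge0$, and with label zero if $F_{M'}(X)\le0$. Let $\mathcal C_k$ be the compact set of tuples that agree with the first $k$ labels.

The stage ends at the first $k$ for which there are segments $I_1,\ldots,I_{n_H}$ with two properties:

1. Each $I_j$ has length at most one and joins two queried inputs with different labels.
2. Implication (11) holds with $k$ in place of $K_1$, for all $M',M''\in\mathcal C_k$ and $Y'_j,Y''_j\in I_j$.

This test uses only the observed labels and $d,H,B$.

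To see that the stage ends, consider the points $X_k\in U$ with $F_M(X_k)\ne0$. They are dense in $U$. A tuple $M'\in\mathcal K_B$ that agrees with all their labels satisfies $F_MF_{M'}\ge0$ on $U$. After deleting heads with zero value, it is a model. Theorem 5.5 and the normalization make it a permutation of $M$. By compactness, finitely many of these labels already force $\mathcal C_k$ into the union of the permuted copies of $\mathcal N$.

Since $Y_j\in\mathcal B$, each $U_j$ eventually contains queried points with outputs of both strict signs. By (11), the test succeeds by some step $k_0\ge K_1$. This argument uses only finitely many strict signs of $F_M$, so the same $k_0$ works for all targets near $M$.

*Second stage.* The learner bisects each $I_j$ a total of $\lceil\log_2(k/\epsilon)\rceil$ times, always keeping endpoints with different labels. It returns any $\widehat M\in\mathcal K_B$ that agrees with all observed labels. Both $F_M$ and $F_{\widehat M}$ have a zero in each final segment, and these segments have length at most $\epsilon/k$. The second property gives $\operatorname{dist}(\widehat M,M)\le\epsilon$. The total number of queries is at most $k_0+n_H\lceil\log_2(k_0/\epsilon)\rceil$.

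*Lower bound.* For some $c>0$ and all small $\epsilon$, a nonempty open subset of $\mathcal M$ contains at least $c\epsilon^{-n_H}$ models at pairwise distance greater than $2\epsilon$. For each value of its random seed, a learner making at most $Q$ queries has at most $2^Q$ possible outputs. Each output is correct for at most one of these models. Averaging over the seed gives $2^Q\ge c\epsilon^{-n_H}/2$. ∎
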